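# The Sample Complexity of Tractable Convex Regularization for Low-Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of order $N$, side $d$ and multilinear rank $r$ has $O(r^N+rd)$ parameters. The best known guarantee for a convex regularizer computable in polynomial time requires $O(r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil})$ Gaussian measurements. We construct a norm, given by a semidefinite program, that recovers all such tensors from $O(m_*)$ measurements, where
$$m_*=\min_{2\le j\le N-1}\big(r^jd^{N-j}+r^{j/2}d^{N/2}\big).$$
For third-order tensors this replaces $rd^2$ by $rd^{3/2}+r^2d$. We also show that a tractable convex regularizer using polynomially fewer than $m_*$ measurements would solve a Gaussian testing problem on which low-degree polynomials provably fail. The upper bound is unconditional. Its optimality is conditional on the hardness of that testing problem.

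## I. Introduction

Videos, hyperspectral images and user–item–time records are naturally stored as tensors, and they are often close to having low multilinear rank [1]. Convex regularization is an attractive way to estimate such a tensor from few linear measurements. It needs no initialization, and its guarantees do not depend on the conditioning of the signal. For matrices, the nuclear norm is both tractable and statistically optimal.

For tensors, the available regularizers are less satisfactory. The sum of the nuclear norms of the unfoldings [2], [3] needs $\Theta(rd^{N-1})$ Gaussian measurements [4]. Mu, Huang, Wright and Goldfarb [4] lowered this to $O(r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil})$ by square reshaping, which gains nothing when $N=3$. The tensor nuclear norm [5] achieves $O(r^2d)$ for $N=3$ [6], but it is NP-hard to compute [7]. Its semidefinite relaxations [8], [9] have been supported mainly by experiments. The question left by [4] has thus remained open: *how few measurements can a tractable convex regularizer use?*

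This paper answers the question for every order and every rank, subject to a hardness assumption for the lower bound. The contributions are the following.

- We give a weakly decomposable norm with a semidefinite representation of polynomial size. It recovers all tensors of multilinear rank at most $r$, uniformly and stably, from $O(m_*)$ sub-Gaussian measurements. The bound has no logarithmic factor.
- We turn any tractable convex regularizer that succeeds with $m$ measurements into an efficient test for a planted tensor of energy slightly above $m$.
- We show that a planted tensor of energy almost $m_*$ can be hidden from low-degree polynomials by distorting the covariance of the noise.
- We prove unconditionally that the tensor nuclear norm needs $\Omega(r^{N-1}d)$ measurements. For $N=3$ and $r\ge\sqrt d$, our norm is therefore as good as this NP-hard one, up to a constant.

## II. Preliminaries and Notations

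The order $N\ge3$ is fixed, $d\ge2$ and $1\le r\le d$. The constants $C,c>0$ depend only on $N$. The Frobenius, operator and matrix nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. The dual of a norm $\nu$ is $\nu^*$. Unless stated otherwise, $\mathcal G$ has independent standard Gaussian entries. We write
$$a_j=r^jd^{N-j},\qquad b_j=r^{j/2}d^{N/2},\qquad m_*=\min_{2\le j\le N-1}(a_j+b_j).$$
The sequence $a_j$ is nonincreasing, and $b_j$ is nondecreasing.

**Definition 1 (Multilinear rank).** The set $\mathbb T_r\subset(\mathbb R^d)^{\otimes N}$ is the union of the spaces $U_1\otimes\cdots\otimes U_N$ over all tuples $U=(U_1,\dots,U_N)$ of $r$-dimensional subspaces of $\mathbb R^d$.

**Definition 2 (Blocks).** Given $U$, let $P_k$ be the orthogonal projection onto $U_k$. For $B\subseteq[N]$, let $\mathcal P_B$ apply $I-P_k$ in each mode $k\in B$ and $P_k$ in each other mode. These $2^N$ projections are mutually orthogonal and sum to the identity.

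**Definition 3 (Realignment).** Let $S$ be a matrix acting on a product $H_1\otimes\cdots\otimes H_q$ of Euclidean spaces. Its realignment $\widehat S\in(H_1\otimes H_1)\otimes\cdots\otimes(H_q\otimes H_q)$ is the order-$q$ tensor
$$\widehat S_{(i_1,i_1'),\dots,(i_q,i_q')}=S_{(i_1,\dots,i_q),(i_1',\dots,i_q')}.$$

**Definition 4 (Weak decomposability, adapted from [10], [6]).** Let $\mathcal P$ be an orthogonal projection, and let $R^\perp$ be a seminorm that vanishes on its range. A norm $R$ is weakly decomposable with respect to $(\mathcal P,R^\perp)$ if $R(\mathcal X)\ge R(\mathcal P\mathcal X)+R^\perp(\mathcal X)$ for all $\mathcal X$.

**Definition 5 (Gaussian width).** For a bounded set $\mathbb A$, let $w(\mathbb A)=\mathbb E\sup_{\mathcal X\in\mathbb A}\langle\mathcal G,\mathcal X\rangle$.

## III. Problem Setting

We observe $y=A\Theta^*+\varepsilon\in\mathbb R^m$, where $(A\Theta)_i=\langle\mathcal X_i,\Theta\rangle$ and $\|\varepsilon\|_2\le\eta$. A convex regularizer $F$ defines the estimator
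$$\hat\Theta\in\arg\min\{F(\Theta):\|A\Theta-y\|_2\le\eta\}.\tag{1}$$

**Assumption 1 (Design).** The tensors $\mathcal X_i$ are independent, centered and isotropic, with sub-Gaussian norm at most $K$.

The lower bounds need only the following weak notion of success.

**Definition 6 (Recovery).** A finite convex function $F$ *recovers $\mathbb T_r$ from $m$ measurements* if, for each fixed $\Theta^*\in\mathbb T_r$, the program (1) with $\eta=0$ has the unique solution $\Theta^*$ with probability at least $1/2$ under the standard Gaussian design.

**Definition 7 (Tractability).** For $\|\Theta_0\|_F=1$, let
$$\mathbb K_F(\Theta_0)=\{\Theta:F(\Theta)\le F(\Theta_0),\ \|\Theta\|_F\le1\}.$$
A family $F=F_{d,r}$ is *tractable* if, given $\Theta_0$ and $\mathcal Z$, the value $\max_{\Theta\in\mathbb K_F(\Theta_0)}\langle\mathcal Z,\Theta\rangle$ can be computed within additive error $1$ in polynomial time.

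**Remark 1.** Real inputs are given to polynomial precision, as usual. By the ellipsoid method [11], a norm is tractable if it can be evaluated in polynomial time and is within a factor $2^{\mathrm{poly}(d)}$ of $\|\cdot\|_F$. This covers the norms based on unfoldings and the norm constructed below. No symmetry or decomposability is required of $F$.

## IV. Main Results

### A. The Regularizer

The construction comes from a way of bounding the energy $\|\mathcal P_\emptyset\mathcal G\|_F^2$ for all $U$ at once. Keep only $j$ of the projections $P_k$, and pair their product with the Gram matrix of $\mathcal G$ on those modes. The mean of the Gram matrix contributes $a_j$. After realignment, its fluctuation can be bounded spectrally and contributes $O(b_j)$. The following norms encode this calculation.

Let $\nu_2=\nu_2^1$ be the matrix nuclear norm. For $q\in\{3,4\}$ and $\mathcal X\in H_1\otimes\cdots\otimes H_q$, let $X$ be the matrix whose columns are indexed by the last factor and whose rows are indexed by the others. For $\gamma>0$, define
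$$\nu_q^\gamma(\mathcal X)=\min\left\{\tfrac12\Big(\operatorname{tr}T+\gamma\operatorname{tr}S+\nu_{q-1}^1(\widehat S)\Big):\begin{pmatrix}S&X\\X^\top&T\end{pmatrix}\succeq0\right\}.\tag{2}$$

---

**Algorithm 1: Recovery by realigned nuclear norms**

**Input:** $A$, $y$, $\eta$, $r$.

1. Choose $j\in\{2,\dots,N-1\}$ that minimizes $a_j+b_j$, and set $\gamma=r^{-j/2}$.
2. For each $B\subseteq[N]$ with $|B|\ge2$, partition $[N]$ into groups of the sizes below, so that every group meets $B$. Merge the modes in each group and define $R_B$ as listed.

| Size of $B$ | Group sizes | $R_B$ |
|---|---|---|
| $2$ | $1,\ N-1$ | $r^{-1/2}\nu_2$ |
| $3$ | $1,\ 1,\ N-2$ | $r^{-1/2}\nu_3^{1/r}$ |
| $\ge4$, with $j$ even | $j/2,\ j/2,\ N-j$ | $r^{-j/4}\nu_3^\gamma$ |
| $\ge4$, with $j$ odd | $(j-1)/2,\ (j-1)/2,\ 1,\ N-j$ | $r^{-j/4}\nu_4^\gamma$ |

3. Solve (1) with $F=R:=\sum_{|B|\ge2}R_B$.

---

The partitions exist because there are never more than $|B|$ groups. Given $U$, put
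$$R_U^\perp(\mathcal X)=\sum_{|B|\ge2}R_B(\mathcal P_B\mathcal X).$$

**Lemma 1.** The function $R$ is a norm with a semidefinite representation of size $d^{O(N)}$. For every $U$, it is weakly decomposable with respect to $(\mathcal P_\emptyset,R_U^\perp)$. Moreover, $R(\mathcal X)\le\kappa\|\mathcal X\|_F$ on $\mathbb T_r$, where $\kappa=2^{N+1}$.

Let $\omega_B=\|\cdot\|_F$ for $|B|\le1$ and $\omega_B=R_B^*$ otherwise. The error is governed by the seminorm
$$\Psi(\mathcal Z)=\sup_U\sum_{B\subseteq[N]}\omega_B(\mathcal P_B\mathcal Z).$$

**Theorem 1 (Estimation error).** Suppose that Assumption 1 holds and
$$m\ge CK^4\big((\mathbb E\Psi(\mathcal G))^2+\log(2/\delta)\big).$$
With probability at least $1-\delta$, simultaneously for all tensors $\Theta^*$ and all $\|\varepsilon\|_2\le\eta$, every output of Algorithm 1 satisfies
$$\|\hat\Theta-\Theta^*\|_F\le\max\Big\{\frac{4\eta}{\sqrt m},\ \inf_{\Theta_0\in\mathbb T_r}R(\Theta^*-\Theta_0)\Big\}.$$

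### B. Sample Complexity Analysis

The next lemma is the main probabilistic estimate.

**Lemma 2.** $\mathbb E\Psi(\mathcal G)\le C\sqrt{m_*}$.

Substituting it into Theorem 1 gives the upper bound.

**Corollary 1.** Under Assumption 1, let $m\ge CK^4(m_*+\log(2/\delta))$. With probability at least $1-\delta$, Algorithm 1 with $\eta=0$ exactly recovers every $\Theta^*\in\mathbb T_r$ from its noiseless measurements.

#### 1) Third-Order Tensors

Here $m_*=rd^{3/2}+r^2d$, and the semidefinite blocks have size $O(d^2)$. Compared with the $rd^2$ of [3], [4], the gain is a factor of order $\min\{\sqrt d,d/r\}$. For $r\le\sqrt d$, the bound equals the $rd^{3/2}$ obtained by nonconvex methods for well-conditioned tensors [12], and it has no dependence on conditioning. For $r\ge\sqrt d$, the next result shows that the tensor nuclear norm does no better.

**Proposition 1.** If the tensor nuclear norm recovers $\mathbb T_r$ from $m$ measurements, then $m\ge c\,r^{N-1}d$.

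#### 2) Higher-Order Tensors

The choice $j=\lfloor N/2\rfloor+1$ already improves on square reshaping, as the table shows. Larger values of $j$ can do better when $r$ is large.

| $N$ | Square reshaping [4] | $a_j+b_j$ at $j=\lfloor N/2\rfloor+1$ |
|---|---|---|
| 4 | $r^2d^2$ | $r^3d+r^{3/2}d^2$ |
| 5 | $r^2d^3$ | $r^3d^2+r^{3/2}d^{5/2}$ |
| 6 | $r^3d^3$ | $r^4d^2+r^2d^3$ |

For every $r$ we have $m_*\ge r^{(\lfloor N/2\rfloor+1)/2}d^{N/2}$, with equality up to a factor $2$ when $r\le d^{1/N}$. The exponent of $r$ thus grows with $N$. We now show that, under a hardness assumption, every tractable convex regularizer has this growth.

### C. Lower Bound for Tractable Regularizers

Choose $t\in\{1,\dots,N-1\}$ that maximizes $\min\{a_t,b_{t+1}\}$, and fix an energy $0<\tau\le2^{-N-1}m_*$. Draw $U_1,\dots,U_N$ independently and uniformly. Put $p=r/d$. For $J\subseteq[N]$, let $Q_J$ apply $P_k-pI$ in each mode $k\in J$ and the identity in the other modes. Define$$\Gamma_U=\frac{\tau}{r^N}\sum_{|J|>t}p^{N-|J|}Q_J.\tag{3}$$
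Appendix G shows that $I+\Gamma_U\succeq(\tau/r^N)\mathcal P_\emptyset$.

The testing problem is to distinguish, from one sample,
$$\mathbb Q=\mathcal N(0,I)\qquad\text{and}\qquad\mathbb P_\tau=\mathbb E_U\,\mathcal N(0,I+\Gamma_U).$$
If the sum in (3) ran over all $J$, then $\mathbb P_\tau$ would be white noise plus a random tensor of $\mathbb T_r$ with expected energy $\tau$. Deleting the terms with $|J|\le t$ keeps the planted tensor, but removes its effect on the expected Gram matrix of any $t$ modes. We say that a test *succeeds* if both of its error probabilities tend to zero as $d\to\infty$, along a given sequence $r=r(d)$.

**Theorem 2 (Reduction).** Suppose that a tractable convex family recovers $\mathbb T_r$ from $m$ measurements, and that $(m+\log d)/\tau\to0$. Then some randomized polynomial-time test succeeds in distinguishing $\mathbb P_\tau$ from $\mathbb Q$.

**Lemma 3 (Failure of low-degree polynomials).** If $D^{N/2}\tau/m_*\le c$, then every polynomial $\varphi$ of degree at most $D$ satisfies
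$$|\mathbb E_{\mathbb P_\tau}\varphi-\mathbb E_{\mathbb Q}\varphi|\le C\,D^{N/2}\frac{\tau}{m_*}\sqrt{\operatorname{Var}_{\mathbb Q}\varphi}.$$

Both statements are unconditional. At $\tau=d^{-\zeta}m_*$, Lemma 3 rules out all degrees up to $d^{\zeta/N}$. Such a bound is the standard evidence for average-case hardness [15], [16], and it motivates the following assumption.

**Assumption 2 (Hardness).** For every fixed $\zeta\in(0,1/2)$, no randomized polynomial-time test succeeds at $\tau=d^{-\zeta}m_*$.

**Corollary 2.** Under Assumption 2, for every fixed $\zeta>0$, no tractable convex family recovers $\mathbb T_r$ from $m\le d^{-\zeta}m_*$ measurements for all large $d$.

To see this, assume $\zeta<1$ and apply Theorem 2 with $\tau=d^{-\zeta/2}m_*$. This energy is at least $d$, because $m_*\ge d^{3/2}$.

**Remark 2.** The obstruction is specific to convex regularization. For well-conditioned tensors with $r\le\sqrt d$, a Riemannian Gauss–Newton method succeeds with $O(r^{3/2}d^{N/2})$ measurements [13]. When $N\ge6$ and $r$ is a positive power of $d$, this is polynomially smaller than $m_*$. The reason is that a convex sublevel set certifies the absence of *every* strongly correlated tensor that it contains, whereas an iterative method only has to find the signal that is present.

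## V. Conclusion

A semidefinite norm recovers tensors of low multilinear rank from $O(m_*)$ measurements. Under Assumption 2, no tractable convex regularizer improves on this by a polynomial factor. The semidefinite programs are large, and we report no numerical experiments. Faster solvers, and a derivation of Assumption 2 from an established hardness conjecture, remain open.

## Appendix A. Related Works

The closest works are [4] and [6]. The proof of Theorem 1 follows the scheme of weak decomposability and Gaussian width from [10], [6]. Chaining is used to carry that scheme to sub-Gaussian designs in [24]. Decomposability of the tensor nuclear norm over the blocks of Definition 2 is studied in [5], [23]. We give each block its own tractable norm, and bound the dual of that norm only on its block.

The step of forming a Gram matrix, subtracting its mean and realigning is known from tensor PCA and noisy tensor completion [17], [18]. Exact completion of orthogonal third-order tensors by sum-of-squares is proved in [19]. The nuclear norm of a realigned covariance appears in [20], and variational formulas of the type (2) appear in [21]. At $\gamma=0$, the dual of $\nu_3^\gamma$ corresponds to the norm of Pisier's operator Hilbert space. Our Lemma 7 uses the Gaussian moment comparison of Haagerup and Thorbjørnsen. Both are described in [22].

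Low-degree evidence for the threshold $d^{N/2}$ in tensor regression of constant rank is given in [14]. Proving hardness of certification by planting a solution and compensating in the covariance is the method of [15]. Our cancellation of the marginals on $t$ modes parallels the role of $t$-wise independence in refuting random constraint satisfaction problems [25].

## Appendix B. Auxiliary Lemmas

We use Gaussian concentration for Lipschitz functions without comment. We also use that a standard Gaussian $n_1\times n_2$ matrix has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$.

**Lemma 4 ([26, Sections 9.1, 8.6 and 5.2]).**

(a) Under Assumption 1, let $\mathbb D$ be a subset of the unit sphere. With probability at least $1-2e^{-u^2}$,
$$\inf_{\Delta\in\mathbb D}\|A\Delta\|_2\ge\sqrt m-CK^2(w(\mathbb D)+u).$$

(b) If $\xi$ is a centered random vector with sub-Gaussian norm at most $L$, then $\mathbb E\sup_{x\in\mathbb A}\langle\xi,x\rangle\le CLw(\mathbb A)$.

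(c) Let $O$ be uniform on $SO(d)$, and let $f$ be $1$-Lipschitz for the Frobenius norm. Then $\|f(O)-\mathbb Ef(O)\|_{L^n}\le C\sqrt{n/d}$ for $n\ge1$.

**Lemma 5 (Width of a sublevel set).** If $F$ recovers $\mathbb T_r$ from $m\ge1$ measurements, then $w(\mathbb K_F(\Theta_0))\le24\sqrt m$ for every unit $\Theta_0\in\mathbb T_r$.

*Proof.* Let $\mathbb C$ be the cone generated by $\{\Delta:F(\Theta_0+\Delta)\le F(\Theta_0)\}$. Let $s$ be the expected squared length of the projection of $\mathcal G$ onto its closure. Recovery means that $\mathbb C\cap\ker A=\{0\}$.

By [27], in the form stated in [4, Section 3], this event has probability at most $4\exp(-(s-m)^2/(16s))$ whenever $m\le s$. If $s\ge2m$, a success probability of $1/2$ therefore forces $s\le64\log8<134$. In all cases $s\le134m$. The set $\mathbb K_F(\Theta_0)-\Theta_0$ lies in $\mathbb C$ and in the ball of radius $2$, so its width is at most $2\sqrt s\le24\sqrt m$. ∎

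**Lemma 6 (Supremum over subspaces).** Let $\omega\le L\|\cdot\|_F$ be a norm on tensors with side $d$ in the modes of $B$ and side $r$ in the other modes. Let $\mathcal G'$ be standard Gaussian in that space. Then
$$\mathbb E\sup_{V}\ \omega\Big(\Big(\bigotimes_{k\notin B}V_k\Big)\mathcal G\Big)\le2\,\mathbb E\omega(\mathcal G')+CL\sqrt{rd},$$
where each $V_k$ ranges over the $r\times d$ matrices with $\|V_k\|\le1$.

*Proof.* The unit ball of the operator norm has a $1/(2N)$-net of size at most $(1+4N)^{rd}$. Replacing one $V_k$ at a time shows that the supremum is at most twice the maximum over the product of these nets.

For fixed $V$, the argument of $\omega$ is a centered Gaussian with covariance at most $I$. Adding an independent Gaussian and applying Jensen's inequality bounds its expected norm by $\mathbb E\omega(\mathcal G')$. This norm is $L$-Lipschitz in $\mathcal G$, so taking the maximum over the net adds at most $CL\sqrt{rd}$. ∎

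For centered jointly Gaussian variables, ${:}x_1\cdots x_q{:}$ denotes the Wick product. It is the coefficient of $u_1\cdots u_q$ in $\exp(z-\mathbb Ez^2/2)$, where $z=\sum_lu_lx_l$. In particular, ${:}x_1x_2{:}=x_1x_2-\mathbb Ex_1x_2$. We apply it entrywise to Kronecker products.

**Lemma 7 (Sums of Kronecker products).** Let $q\le4$, and let $\mathbb I$ be a finite product set. Let each of $\phi_1,\dots,\phi_q$ select some coordinates of $x\in\mathbb I$, with every coordinate selected at least once. If the $G_z$ are independent standard Gaussian $\alpha\times\alpha$ matrices, then
$$\mathbb E\Big\|\sum_{x\in\mathbb I}{:}G_{\phi_1(x)}\otimes\cdots\otimes G_{\phi_q(x)}{:}\Big\|\le C\alpha^{q/2}\sqrt{|\mathbb I|}.$$

*Proof.* Write $G=q^{-1/2}\sum_lG^l$, with independent copies $G^1,\dots,G^q$ of the family. For arrays $u_l$ and $u=q^{-1/2}\sum_lu_l$,
$$\mathbb E\Big[e^{\sum_l(\langle u_l,G^l\rangle-\|u_l\|_F^2/2)}\,\Big|\,G\Big]=e^{\langle u,G\rangle-\|u\|_F^2/2}.$$
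Comparing multilinear terms shows that the sum in the statement equals $q^{q/2}\,\mathbb E[M\mid G]$, where $M=\sum_x\bigotimes_lG^l_{\phi_l(x)}$. It thus suffices to bound $\mathbb E\|M\|$.

Expand $\operatorname{tr}(MM^\top)^n$ over sequences $x^1,\dots,x^{2n}$. Each term is a product of $q$ independent traces. By Wick's formula, the expectation of the $l$-th trace is
$$\sum_\pi c_\pi\,\mathbf 1\{\phi_l(x^u)=\phi_l(x^v)\text{ for all }\{u,v\}\in\pi\}.$$
Here $\pi$ ranges over the pairings of $[2n]$, $c_\pi\ge0$, and $\sum_\pi c_\pi=\mathbb E\operatorname{tr}(G_0G_0^\top)^n$ for a single Gaussian matrix $G_0$.

Fix one pairing for each $l$. Every coordinate of $x$ must then be constant on the pairs of at least one of them, so at most $|\mathbb I|^n$ sequences contribute. Hence
$$\mathbb E\|M\|^{2n}\le|\mathbb I|^n\big(\alpha\,\mathbb E\|G_0\|^{2n}\big)^q.$$
Take $n=\alpha$ and use $(\mathbb E\|G_0\|^{2\alpha})^{1/(2\alpha)}\le C\sqrt\alpha$. ∎

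## Appendix C. Proof of Lemma 1

Feasible pairs in (2) can be added and rescaled, and $X$ and $-X$ have the same feasible pairs. A zero value forces $S=T=0$, and hence $X=0$. Thus $\nu_q^\gamma$ is a norm. Substituting the usual semidefinite representation of the nuclear norm into (2) gives a representation of size $d^{O(N)}$. We establish four properties.

**(i) Contraction.** If $\|V_l\|\le1$ for all $l$, then $\nu_q^\gamma((\bigotimes_lV_l)\mathcal X)\le\nu_q^\gamma(\mathcal X)$. The maps $V_l$ may change the dimensions.

This is standard for $q=2$. For larger $q$, put $V=\bigotimes_{l<q}V_l$ and replace $(S,T)$ by $(VSV^\top,V_qTV_q^\top)$. The traces do not increase, and $\widehat S$ is transformed by the contractions $V_l\otimes V_l$. The claim follows by induction. Taking adjoints shows that the dual norms contract too.

**(ii) Pinching.** If $\Pi_l,\Pi_l'$ are orthogonal projections with $\Pi_l\Pi_l'=0$ for every $l$, then
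$$\nu_q^\gamma(\mathcal X)\ge\nu_q^\gamma\Big(\Big(\bigotimes_l\Pi_l\Big)\mathcal X\Big)+\nu_q^\gamma\Big(\Big(\bigotimes_l\Pi_l'\Big)\mathcal X\Big).$$

For $q=2$ this is the pinching inequality for the nuclear norm. For larger $q$, compress an optimal pair $(S,T)$ as in (i), once by each family of projections. This gives feasible pairs $(S_0,T_0)$ and $(S_1,T_1)$ for the two tensors on the right, with
$$\operatorname{tr}S_0+\operatorname{tr}S_1\le\operatorname{tr}S,\qquad\operatorname{tr}T_0+\operatorname{tr}T_1\le\operatorname{tr}T.$$
Induction, applied to the projections $\Pi_l\otimes\Pi_l$ and $\Pi_l'\otimes\Pi_l'$, gives $\nu_{q-1}^1(\widehat S_0)+\nu_{q-1}^1(\widehat S_1)\le\nu_{q-1}^1(\widehat S)$. Adding the three inequalities, with the weights in (2), proves the claim.

**(iii) Low-rank tensors.** Suppose that $\Pi X=X$, where $\Pi=\bigotimes_{l<q}\Pi_l$ is a product of orthogonal projections and has rank $\rho$. The pair $(s\Pi,X^\top X/s)$ is feasible for every $s>0$. Optimizing over $s$ gives
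$$\nu_q^\gamma(\mathcal X)\le\big(\gamma\rho+\nu_{q-1}^1(\widehat\Pi)\big)^{1/2}\|\mathcal X\|_F.$$
The tensor $\widehat\Pi$ has rank one and Frobenius norm $\sqrt\rho$. For $q=3$, the factor is therefore $(\gamma\rho+\sqrt\rho)^{1/2}$. In particular, $\nu_3^1\le\sqrt2\|\cdot\|_F$ on rank-one tensors. For $q=4$, the factor is then at most $(\gamma\rho+\sqrt{2\rho})^{1/2}$.

**(iv) Dual bound.** If $ZZ^\top\preceq\beta I+W$ with $\beta\ge0$, then
$$(\nu_q^\gamma)^*(\mathcal Z)^2\le\mu:=\max\big\{\beta/\gamma,\ (\nu_{q-1}^1)^*(\widehat W)\big\}.\tag{4}$$

Indeed, for a feasible pair, positivity of the block matrix gives $2\langle Z,X\rangle\le u\langle ZZ^\top,S\rangle+u^{-1}\operatorname{tr}T$ for every $u>0$. Also,
$$\langle ZZ^\top,S\rangle\le\beta\operatorname{tr}S+\langle\widehat W,\widehat S\rangle\le\mu\big(\gamma\operatorname{tr}S+\nu_{q-1}^1(\widehat S)\big).$$
Taking $u=\mu^{-1/2}$, or $u\to\infty$ if $\mu=0$, proves (4).

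We can now finish the proof. Every group used for $R_B$ meets $B$, so the factors of $\mathcal P_\emptyset$ and $\mathcal P_B$ on that group have product zero. By (ii),
$$R_B(\mathcal X)\ge R_B(\mathcal P_\emptyset\mathcal X)+R_B(\mathcal P_B\mathcal X).$$
Summing over $B$ gives weak decomposability.

For $\mathcal X\in\mathbb T_r$ and $|B|=2$, the unfolding has rank at most $r$, so $R_B(\mathcal X)\le\|\mathcal X\|_F$. In the other cases, (iii) applies with $\rho=r^2$ or $\rho=r^j$ and weight $\rho^{-1/2}$. It gives $R_B(\mathcal X)\le2\|\mathcal X\|_F$. There are fewer than $2^N$ terms. ∎

## Appendix D. Proof of Theorem 1

For every $U$, expanding $\langle\mathcal Z,\Delta\rangle=\sum_B\langle\mathcal P_B\mathcal Z,\mathcal P_B\Delta\rangle$ gives
$$\langle\mathcal Z,\Delta\rangle\le\Psi(\mathcal Z)\big(\|\Delta\|_F+R_U^\perp(\Delta)\big).\tag{5}$$
Define
$$\mathbb D=\{\Delta:\|\Delta\|_F=1,\ R_U^\perp(\Delta)\le2\kappa+2\text{ for some }U\}.$$
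By (5), $w(\mathbb D)\le(2\kappa+3)\mathbb E\Psi(\mathcal G)$. Lemma 4(a) shows that, with probability at least $1-\delta$,
$$\|A\Delta\|_2\ge\sqrt m/2\qquad\text{for all }\Delta\in\mathbb D.\tag{6}$$

Let $\Theta_0\in\mathbb T_r$, and choose $U$ with $\mathcal P_\emptyset\Theta_0=\Theta_0$. Since $\mathcal P_\emptyset\Delta\in\mathbb T_r$, Lemma 1 gives, for every $\Delta$,
$$R(\Theta_0+\Delta)\ge R(\Theta_0)-\kappa\|\Delta\|_F+R_U^\perp(\Delta).\tag{7}$$

Now put $\Delta=\hat\Theta-\Theta^*$ and $e=R(\Theta^*-\Theta_0)$. The tensor $\Theta^*$ is feasible in (1), so $R(\Theta^*+\Delta)\le R(\Theta^*)$. It follows that $R(\Theta_0+\Delta)\le R(\Theta_0)+2e$, and (7) yields
$$R_U^\perp(\Delta)\le\kappa\|\Delta\|_F+2e.$$
If $\|\Delta\|_F>e$, then $\Delta/\|\Delta\|_F\in\mathbb D$. In that case, (6) and $\|A\Delta\|_2\le2\eta$ give $\|\Delta\|_F\le4\eta/\sqrt m$. Since $\Theta_0$ was arbitrary, the theorem follows. ∎

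## Appendix E. Proof of Lemma 2

**Step 1: Three groups.** Let $\mathcal Z$ be standard Gaussian of size $\alpha\times\alpha\times h$, with matrix slices $G_1,\dots,G_h$. Then $ZZ^\top=hI+W$, where $\widehat W=\sum_s{:}G_s\otimes G_s{:}$. By (4) and Lemma 7,
$$\mathbb E(\nu_3^\gamma)^*(\mathcal Z)^2\le h/\gamma+C\alpha\sqrt h.\tag{8}$$

**Step 2: Four groups.** Let $\mathcal Z$ be standard Gaussian of size $\alpha\times\alpha\times d\times h$, with $\alpha,h\ge d$. Denote its $\alpha\times\alpha$ slices by $G_{is}$. We claim that
$$\mathbb E(\nu_4^\gamma)^*(\mathcal Z)^2\le h/\gamma+C\alpha\sqrt{dh}.\tag{9}$$

Write $ZZ^\top=hI+W$. The third-order tensor $\mathcal Y=\widehat W$ has the $d^2$ slices
$$M_{ii'}=\sum_{s=1}^h{:}G_{is}\otimes G_{i's}{:}\,.$$
For a fixed matrix $V$, the variable $\langle M_{ii'},V\rangle$ is a sum of $h$ independent centered Gaussian quadratic forms, each of variance at most $2\|V\|_F^2$. Hence $\mathbb EYY^\top\preceq2d^2h\,I$.

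The realignment of $YY^\top-\mathbb EYY^\top$ is
$$M=\sum_{i,i'}\big(M_{ii'}\otimes M_{ii'}-\mathbb E[M_{ii'}\otimes M_{ii'}]\big).$$
We expand it by Wick's product formula. After centering, ${:}x_1x_2{:}\,{:}x_3x_4{:}$ equals
$${:}x_1x_2x_3x_4{:}+\mathbb E[x_1x_3]\,{:}x_2x_4{:}+\mathbb E[x_2x_4]\,{:}x_1x_3{:}+\mathbb E[x_1x_4]\,{:}x_2x_3{:}+\mathbb E[x_2x_3]\,{:}x_1x_4{:}\,.$$
The first term contributes
$$\sum_{i,i',s,s'}{:}G_{is}\otimes G_{i's}\otimes G_{is'}\otimes G_{i's'}{:}\,,$$
whose expected operator norm is at most $C\alpha^2dh$ by Lemma 7.

For the other terms, put
$$M_0=\sum_{i,s}{:}G_{is}\otimes G_{is}{:}\,,\qquad\Lambda=\mathbb E[G_{11}\otimes G_{11}]=\operatorname{vec}(I)\operatorname{vec}(I)^\top.$$
Then $\|\Lambda\|=\alpha$, and $\mathbb E\|M_0\|\le C\alpha\sqrt{dh}$ by Lemma 7. Up to a permutation of the four Kronecker factors, the contributions are as follows.

- The second and third terms force $s=s'$ and leave one of $i,i'$ free. Each contributes $d\,\Lambda\otimes M_0$.
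- The last two terms force $s=s'$ and $i=i'$. Each contributes $\Lambda\otimes M_0$.

Since $h\ge d$, we obtain
$$\mathbb E\|M\|\le C\alpha^2dh+Cd\alpha^2\sqrt{dh}\le C\alpha^2dh.$$
Applying (4) to $\mathcal Y$ gives
$$\mathbb E(\nu_3^1)^*(\mathcal Y)^2\le2d^2h+C\alpha^2dh\le C\alpha^2dh.$$
Applying (4) to $\mathcal Z$ and using Jensen's inequality now proves (9).

**Step 3: Blocks with $|B|\ge4$.** By contraction, $\omega_B(\mathcal P_B\mathcal G)\le\omega_B(\mathcal G)$ for every $U$. Use (8) for even $j$ and (9) for odd $j$, with $\alpha=d^{\lfloor j/2\rfloor}$ and $h=d^{N-j}$. In both cases,
$$\mathbb E\omega_B(\mathcal G)^2\le r^{j/2}\big(r^{j/2}d^{N-j}+Cd^{N/2}\big)\le C(a_j+b_j)=Cm_*.$$

**Step 4: Blocks with $|B|\le3$.** Write $P_k=V_k^\top V_k$, where $V_k\in\mathbb R^{r\times d}$ has orthonormal rows. By contraction,
$$\omega_B(\mathcal P_B\mathcal G)\le\omega_B\Big(\Big(\bigotimes_{k\notin B}V_k\Big)\mathcal G\Big).$$
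On the right, $\omega_B$ is defined on the smaller space with the same groups and weights.

Taking $\beta=0$ and $W=ZZ^\top$ in (4) shows that $(\nu_3^\gamma)^*\le\|\cdot\|_F$. Thus $\omega_B\le\sqrt r\,\|\cdot\|_F$ for all these blocks. The additive term in Lemma 6 is therefore at most $Cr\sqrt d\le C\sqrt{a_{N-1}}$. It remains to bound $\mathbb E\omega_B(\mathcal G')$.

- If $|B|\le1$, the smaller space has dimension at most $a_{N-1}=r^{N-1}d$. The expectation is at most $\sqrt{a_{N-1}}$.
- If $|B|=2$, the unfolding has size $d\times dr^{N-2}$. The expectation is at most $2\sqrt{a_{N-1}}$.
- If $|B|=3$, use (8) with $\alpha=d$, $h=dr^{N-3}$ and weight $1/r$. This gives
$$\mathbb E\omega_B(\mathcal G')^2\le r^{N-1}d+Cr^{(N-1)/2}d^{3/2}\le a_{N-1}+Cb_2.$$

By monotonicity, $a_{N-1}+b_2\le m_*$. Summing over the $2^N$ blocks completes the proof. ∎

## Appendix F. Proof of Proposition 1

Let $F$ be the tensor nuclear norm. Its dual $F^*$ is the largest inner product with a unit rank-one tensor. For a standard Gaussian $\mathcal Z\in(\mathbb R^r)^{\otimes N}$, a net argument as in Lemma 6 gives $\mathbb EF^*(\mathcal Z)\le C\sqrt r$, whereas $\mathbb E\|\mathcal Z\|_F\ge cr^{N/2}$. Some unit $\Theta_0\in\mathbb T_r$ therefore satisfies
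$$F(\Theta_0)\ge1/F^*(\Theta_0)\ge cr^{(N-1)/2}.$$

Each $\mathcal X\in\mathbb R^d\otimes(\mathbb R^r)^{\otimes(N-1)}$ is the sum of $r^{N-1}$ orthogonal rank-one tensors, one for each mode-1 fiber. Hence $F(\mathcal X)\le r^{(N-1)/2}\|\mathcal X\|_F$. It follows that $\mathbb K_F(\Theta_0)$ contains a ball of radius $c$ in a subspace of dimension $r^{N-1}d$. Its width is at least $c\sqrt{r^{N-1}d}$, and Lemma 5 gives the claim. ∎

## Appendix G. Proof of Theorem 2

**Step 1: The choice of $t$.** We show that
$$\min\{a_t,b_{t+1}\}\ge m_*/2.\tag{10}$$
Let $k$ be the least index in $\{2,\dots,N-1\}$ with $a_k\le b_k$, or $k=N$ if there is none.

If $k<N$, then $2b_k\ge a_k+b_k\ge m_*$. If $k=N$, then $2b_k\ge m_*$ because $b_N\ge\max\{a_{N-1},b_{N-1}\}$. Likewise, if $k>2$, then $2a_{k-1}\ge a_{k-1}+b_{k-1}\ge m_*$. If $k=2$, then $2a_1\ge m_*$ because $a_1\ge\max\{a_2,b_2\}$. Thus (10) holds at $k-1$, and hence at the maximizer $t$.

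**Step 2: The planted component.** Put $\theta=\tau/r^N$. Expanding $P_k=pI+(P_k-pI)$ gives $\mathcal P_\emptyset=\sum_Jp^{N-|J|}Q_J$. Therefore
$$I+\Gamma_U=\theta\mathcal P_\emptyset+(I-\theta L),\qquad L=\sum_{|J|\le t}p^{N-|J|}Q_J.$$
Since $\|Q_J\|\le1$, (10) gives
$$\theta\|L\|\le2^N\theta p^{N-t}=2^N\tau/a_t\le1.$$
Hence $I+\Gamma_U\succeq\theta\mathcal P_\emptyset$, and $\mathbb P_\tau$ is well defined.

Let $\mathcal Z\sim\mathbb P_\tau$. Each $Q_J$ acts as a scalar on the range of $\mathcal P_\emptyset$. Given $U$, the tensor $\mathcal P_\emptyset\mathcal Z$ is thus a spherical Gaussian on that range, with variance at least $\theta$ per coordinate. The Chernoff bound $\Pr(\chi_n^2\le xn)\le(ex)^{n/2}$ gives
$$\Pr\big(\|\mathcal P_\emptyset\mathcal Z\|_F^2\le x\tau\big)\le\sqrt{ex}\qquad\text{for }0<x\le1/e.\tag{11}$$
The direction $\Theta_0=\mathcal P_\emptyset\mathcal Z/\|\mathcal P_\emptyset\mathcal Z\|_F$ is uniform on the unit sphere of $U_1\otimes\cdots\otimes U_N$. Its unconditional law can be sampled efficiently.

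**Step 3: The test.** Draw $\Theta_1,\dots,\Theta_d$ from that law, independently of each other and of the observation $\mathcal Z$. Compute, within additive error $1$,
$$v_i=\max\{\langle\mathcal Z,\Theta\rangle:\Theta\in\mathbb K_F(\Theta_i)\}.$$
Let $u=24\sqrt m+2\sqrt{\log d}$. Report $\mathbb P_\tau$ if some computed value exceeds $u+1$.

Under $\mathbb Q$, condition on the $\Theta_i$. Each $v_i$ is $1$-Lipschitz in $\mathcal Z$ and has mean at most $24\sqrt m$ by Lemma 5. Hence $\Pr(\max_iv_i>u)\le1/d$.

Under $\mathbb P_\tau$, the tensors $\Theta_0,\dots,\Theta_d$ are independent and identically distributed. With probability at least $1-1/(d+1)$, some $i\ge1$ has $F(\Theta_i)\ge F(\Theta_0)$. For this $i$,
$$v_i\ge\langle\mathcal Z,\Theta_0\rangle=\|\mathcal P_\emptyset\mathcal Z\|_F.$$
Since $(u+2)^2/\tau\to0$, (11) shows that this exceeds $u+2$ with probability tending to one. ∎

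## Appendix H. Proof of Lemma 3

Let $\mathcal H_n$ be the Hermite tensors, defined by
$$e^{\langle z,x\rangle-\|z\|_2^2/2}=\sum_n\frac{\langle z^{\otimes n},\mathcal H_n(x)\rangle}{n!}.$$
Write $\varphi=\sum_{n\le D}\langle\mathcal F_n,\mathcal H_n\rangle$ with symmetric $\mathcal F_n$. Then $\operatorname{Var}_{\mathbb Q}\varphi=\sum_{n\ge1}n!\,\|\mathcal F_n\|_F^2$.

Under $\mathcal N(0,I+\Gamma_U)$, the generating function has expectation $\exp(z^\top\Gamma_Uz/2)$. Consequently,
$$\mathbb E_{\mathbb P_\tau}\varphi-\mathbb E_{\mathbb Q}\varphi=\sum_{1\le n\le D/2}\frac{(2n)!}{2^nn!}\big\langle\mathcal F_{2n},\mathbb E\Gamma_U^{\otimes n}\big\rangle.$$
Let $U'$ be an independent copy of $U$, so that $\|\mathbb E\Gamma_U^{\otimes n}\|_F^2=\mathbb E\langle\Gamma_U,\Gamma_{U'}\rangle^n$. By the Cauchy–Schwarz inequality and $\binom{2n}{n}\le4^n$,
$$(\mathbb E_{\mathbb P_\tau}\varphi-\mathbb E_{\mathbb Q}\varphi)^2\le\operatorname{Var}_{\mathbb Q}\varphi\sum_{1\le n\le D/2}\mathbb E\langle\Gamma_U,\Gamma_{U'}\rangle^n.\tag{12}$$

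The matrices $P_k-pI$ are traceless, so terms of (3) with different sets $J$ are orthogonal. With $\xi_k=\operatorname{tr}(P_kP_k')-r^2/d$, we get
$$\langle\Gamma_U,\Gamma_{U'}\rangle=\frac{\tau^2}{r^{2N}}\sum_{|J|>t}\Big(\frac{r^2}{d}\Big)^{N-|J|}\prod_{k\in J}\xi_k.$$

The variable $\operatorname{tr}(P_kP_k')$ has the law of $f(O)^2$, where $f(O)$ is the Frobenius norm of the upper left $r\times r$ block of a uniform $O\in SO(d)$. We have $\mathbb Ef^2=\mu^2$ with $\mu=r/\sqrt d$, and $|\mathbb Ef-\mu|\le\sqrt{\operatorname{Var}f}$. Lemma 4(c) therefore gives $\|f-\mu\|_{L^n}\le C\sqrt{n/d}$. Since $f^2-\mu^2=2\mu(f-\mu)+(f-\mu)^2$,
$$\|\xi_k\|_{L^n}\le Cnr/d.$$

The $\xi_k$ are independent. The triangle inequality and (10) now yield
$$\big\|\langle\Gamma_U,\Gamma_{U'}\rangle\big\|_{L^n}\le Cn^N\frac{\tau^2}{d^Nr^{t+1}}=Cn^N\frac{\tau^2}{b_{t+1}^2}\le Cn^N\frac{\tau^2}{m_*^2}.$$
The sum in (12) is thus dominated by a geometric series whose first term and ratio are $CD^N\tau^2/m_*^2$. For small enough $c$, this ratio is at most $1/2$, and the lemma follows. ∎

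## Appendix I. Extension to Tensor Regression

### A. Results

With random noise, the same norm can be used as a penalty:
$$\hat\Theta_\lambda\in\arg\min_\Theta\ \frac1{2m}\|y-A\Theta\|_2^2+\lambda R(\Theta).$$

**Corollary 3.** Suppose that Assumption 1 holds, $\Theta^*\in\mathbb T_r$ and $m\ge CK^4m_*$. Let $\varepsilon$ be independent of $A$, with $\mathbb E\varepsilon_i^2\le\sigma^2$ for some $\sigma>0$. Take $\lambda=C_1K\sigma\sqrt{m_*/m}$, for a sufficiently large constant $C_1$ depending only on $N$. With probability at least $0.98$,
$$\|\hat\Theta_\lambda-\Theta^*\|_F^2\le CK^2\sigma^2m_*/m.$$

For $N=3$, this replaces the rate $\sigma^2rd^2/m$ of the tractable estimators in [3], [6] by $\sigma^2(rd^{3/2}+r^2d)/m$.

### B. Proof

Put $\xi=m^{-1}\sum_i\varepsilon_i\mathcal X_i$. Given $\varepsilon$, this tensor is centered and has sub-Gaussian norm at most $CK\|\varepsilon\|_2/m$. The seminorm $\Psi$ is the support function of a bounded set, so Lemmas 4(b) and 2 give $\mathbb E\Psi(\xi)\le CK\sigma\sqrt{m_*/m}$. With probability at least $0.98$, both (6) and $\Psi(\xi)\le\lambda/2$ therefore hold.

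Let $\Delta=\hat\Theta_\lambda-\Theta^*$, and choose $U$ with $\mathcal P_\emptyset\Theta^*=\Theta^*$. Optimality of $\hat\Theta_\lambda$, together with (5) and (7), gives
$$\frac{\|A\Delta\|_2^2}{2m}\le\lambda\Big(\kappa+\frac12\Big)\|\Delta\|_F-\frac\lambda2R_U^\perp(\Delta).$$
Hence $R_U^\perp(\Delta)\le(2\kappa+1)\|\Delta\|_F$. By (6), the left side is then at least $\|\Delta\|_F^2/8$. It follows that $\|\Delta\|_F\le(8\kappa+4)\lambda$. ∎
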